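\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\renewcommand{\t}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE\bf Horizon-Independent Semidefinite Approximation of\\ Chance-Constrained Covariance Steering within a Covariance Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies covariance steering of discrete-time linear Gaussian systems by affine feedback, under half-space chance constraints and an upper bound on the terminal covariance. The convex programs in use are either exact and of quadratic size in the horizon, or of linear size and conservative. We construct a hierarchy of semidefinite programs of linear size whose error bound does not depend on the horizon. The programs cover all feedback laws whose covariances lie below a prescribed envelope, that is, a supersolution of the covariance dynamics, and errors are measured relative to this envelope. With $n$ states, level $O(\eps^{-1}\log(n/\eps))$ gives error $\eps$ in all constraints at once, for every time-varying system. If the state covariance is also kept above a fraction $\alpha$ of the envelope, level $O(\alpha^{-1/2}\log(n/\eps))$ suffices. Finally, for fixed $n$ and $\alpha>0$, consecutive time steps need to share only $O(\log^{2n-2}(1/\eps))$ variables. For $n\ge3$ and small $\alpha$, there are systems on which every stagewise convex program must share $\Omega(\log^{2n-4}(1/\eps))$.
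\end{abstract}

\section{Introduction}

Covariance control originates in the work of Hotz and Skelton \cite{hotz}. Its finite horizon version, Covariance Steering (CS), was developed in continuous time in \cite{chen} and in discrete time in \cite{bakolas}. Chance constraints were added in \cite{okamoto18}. They couple the mean with the standard deviations, and this coupling has divided the solution methods into two families.

The first family feeds back the whole history \cite{goulart,skaf,okamoto18,dokania}. Standard deviations are then norms of affine expressions, so the chance constraints are convex, but a horizon of $N$ steps requires on the order of $N^2$ variables. Kumagai and Oguri \cite{markov} recently showed that the optimal law can be converted to a state feedback after this large program has been solved. Restricting the history gains \cite{okamoto19,balci21} reduces the size, at the price of optimality.

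The second family uses the covariances as variables \cite{liu,balci22} and needs only $O(N)$ small linear matrix inequalities (LMIs). The chance constraints now contain a concave square root. Rapakoulias and Tsiotras \cite{source} replaced it by a tangent line and proved that the covariance relaxation remains lossless. The tangent line itself is conservative and can make a feasible problem infeasible. Later methods solve a sequence of convex programs \cite{pilipovsky,sqrt}, with local guarantees. This leaves the question of whether a single convex program of linear size can reach any prescribed accuracy.

This paper makes two contributions. First, we answer the question affirmatively for feedback laws confined to a covariance envelope, with accuracy measured relative to the envelope. We propagate moments of the covariance matrix, so that the lowest level of the hierarchy contains the covariance constraints of \cite{source}. The level needed for a given accuracy is independent of the horizon, the system matrices and the number of constraints, and is logarithmic in the state dimension. Second, we show that the dependence on the accuracy is nearly optimal for this hierarchy. For well-conditioned covariances we also determine, to within two units in the exponent, how many variables any stagewise convex program must share between steps in the worst case.

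The construction follows the moment method \cite{lasserre}, in its sparse \cite{waki} and optimal control \cite{lhpt} forms. General convergence rates for sparse hierarchies \cite{korda} have constants that depend on the number of blocks, which here is $N$. The main work below is to show that the errors of the individual steps do not accumulate. The results are theoretical. The LMIs grow quickly with the level, and no claim about run times is made.

\section{Problem Statement}

Consider the system
\begin{equation*}
x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\quad k=0,\dots,N-1,
\end{equation*}
where $x_k\in\R^n$, $u_k\in\R^p$, and $x_0\sim\mathcal N(\mu_i,\Sigma_i)$ and the standard normal vectors $w_k$ are independent. A \emph{feedback} is a law $u_k=K_k(x_k-\E x_k)+v_k$. Put $z_k=(x_k,u_k)$ for $k<N$ and $z_N=x_N$, and let $m_k$ and $\Theta_k$ be the mean and covariance of $z_k$. Given $W_k\succeq0$ and risks $\pi_{kj}\in(0,1/2]$, the problem is
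\begin{subequations}\label{cs}
\begin{align}
\min_{K_k,v_k}\quad&J=\sum_{k=0}^N\big(m_k\t W_km_k+\tr(W_k\Theta_k)\big),\\
\text{s.t.}\quad&m_N=\mu_f,\quad\Theta_N\preceq\Sigma_f,\\
&\P(g_{kj}\t z_k\le b_{kj})\ge1-\pi_{kj}.\label{cc}
\end{align}
\end{subequations}
A terminal covariance equality is not treated. If $\kappa_{kj}\ge0$ is the standard normal quantile of $1-\pi_{kj}$, then \eqref{cc} reads
\begin{equation*}
g_{kj}\t m_k+\kappa_{kj}\sigma_{kj}\le b_{kj},\qquad \sigma_{kj}=(g_{kj}\t\Theta_kg_{kj})^{1/2}.
\end{equation*}

For a symmetric matrix $\Theta$, let $\Sigma(\Theta)$ be its leading $n\times n$ block and let
\begin{equation*}
\Sigma_k^+(\Theta)=[A_k\ B_k]\,\Theta\,[A_k\ B_k]\t+D_kD_k\t.
\end{equation*}
The covariances of every feedback satisfy
\begin{equation}\label{cov}
\Theta_k\succeq0,\quad\Sigma(\Theta_0)=\Sigma_i,\quad\Sigma(\Theta_{k+1})=\Sigma_k^+(\Theta_k).
\end{equation}
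The following converse is known \cite{liu,markov}.

\begin{lemma}\label{gain}
Let $\Theta_k$ satisfy \eqref{cov} and let $U_k$ be its lower left block. The gains $K_k=U_k\Sigma(\Theta_k)^\dagger$ give $\operatorname{Cov}(z_k)\preceq\Theta_k$ for all $k$.
\end{lemma}
\begin{proof}
The Schur complement gives $\Theta_k\succeq[I\ K_k\t]\t\Sigma(\Theta_k)[I\ K_k\t]$. The claim follows by induction, since $\Sigma_k^+$ is monotone.
\end{proof}

An \emph{envelope} is a sequence $\bar\Theta_k\succ0$ whose blocks $\bar\Sigma_k=\Sigma(\bar\Theta_k)$ satisfy
\begin{equation*}
\bar\Sigma_0\succeq\Sigma_i,\qquad\bar\Sigma_{k+1}\succeq\Sigma_k^+(\bar\Theta_k).
\end{equation*}
We write $\bar\sigma_{kj}=(g_{kj}\t\bar\Theta_kg_{kj})^{1/2}$. Fix $\alpha\in[0,1/2]$ with $\Sigma_i\succeq\alpha\bar\Sigma_0$. A feedback is \emph{admissible} if
\begin{equation*}
\Theta_k\preceq\bar\Theta_k,\qquad\Sigma(\Theta_k)\succeq\alpha\bar\Sigma_k,\qquad k=0,\dots,N.
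\end{equation*}
For $\alpha=0$ the second condition is void. We assume nothing about the invertibility of $A_k$ or the rank of the noise.

\begin{remark}
To obtain an envelope, close the loop with any gains and add fictitious noise to the initial state, the dynamics and the input. Multiplying an envelope by a number greater than one gives another envelope. Suppose that the data are uniformly bounded and some bounded gains are uniformly exponentially stabilizing. Then, for any constant $L$, this construction covers all feedbacks with $\Theta_k\preceq LI$ by an envelope whose norm is independent of $N$.
\end{remark}

\section{Constrained Covariance Steering}

Fix a level $r\ge0$ and regard the entries of $\Theta$ as indeterminates. A linear functional $\ell$ on polynomials of degree at most $2r+1$ is \emph{positive at step $k$} if $\ell(f\t Hf)\ge0$ for every polynomial vector $f$ of degree at most $r$ and every $H$ among
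\begin{equation*}
1,\quad\Theta,\quad\bar\Theta_k-\Theta,\quad\Sigma(\Theta)-\alpha\bar\Sigma_k,\quad\Sigma_k^+(\Theta)-\alpha\bar\Sigma_{k+1}.
\end{equation*}
The last matrix is omitted for $k=N$. The variables of the program are numbers $s_{kj}$ and functionals $\ell_k,\ell_{kj}$, positive at step $k$, such that
\begin{subequations}\label{sdp}
\begin{align}
&\ell_k(1)=1,\qquad\ell_{kj}(1)=s_{kj},\\
&\ell_0(q\circ\Sigma)=q(\Sigma_i),\quad\ell_{k+1}(q\circ\Sigma)=\ell_k(q\circ\Sigma_k^+),\label{link}\\
&\ell_{kj}(1+f\t\Theta f)\ge2\ell_k(g_{kj}\t\Theta f),\label{margin}
\end{align}
\end{subequations}
for all polynomials $q$ of degree at most $2r+1$ and all $f$ as above.

Condition \eqref{margin} says that a quadratic function of the coefficients of $f$ is nonnegative, so it is one LMI. Thus \eqref{sdp} has at most five LMIs per time step and six per chance constraint. Each has order at most $1+(n+p)\binom{m+r}{r}$, where $m=(n+p)(n+p+1)/2$. The matrices $\ell_k(\Theta)$ satisfy \eqref{cov} at every level.

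\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Consider any system, horizon, envelope and $\alpha$ as in Section II. Let $0<\eps\le1/2$ and
\begin{equation}\label{level}
r\ge C_0\,\frac{\log(n/\eps)}{\eps+\sqrt\alpha}.
\end{equation}
(i) Every admissible feedback gives a solution of \eqref{sdp} with $\ell_k(\Theta)=\Theta_k$ and $s_{kj}=\sigma_{kj}$.

(ii) For every solution of \eqref{sdp} there is a feedback such that, for all $k$ and $j$,
\begin{equation}\label{round}
\sigma_{kj}\le s_{kj}+\eps\bar\sigma_{kj},\qquad\Theta_k\preceq\ell_k(\Theta)+3\eps\bar\Theta_k.
\end{equation}
\end{theorem}

For (i), let $\ell_k$ be evaluation at $\Theta_k$ and put $\ell_{kj}=\sigma_{kj}\ell_k$. Then \eqref{margin} follows from the Cauchy--Schwarz inequality. Part (ii) is proved in Section IV.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, minimize $J$, with $\ell_k(\Theta)$ in place of $\Theta_k$, subject to \eqref{sdp}, the dynamics and boundary conditions of the mean, and
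\begin{align*}
&g_{kj}\t m_k+\kappa_{kj}(s_{kj}+\eps\bar\sigma_{kj})\le b_{kj},\\
&\ell_N(\Theta)+3\eps\bar\Theta_N\preceq\Sigma_f.
\end{align*}
Every feasible point yields a feedback that satisfies the constraints of \eqref{cs} exactly. Its cost exceeds the objective by at most $3\eps\sum_k\tr(W_k\bar\Theta_k)$. The optimal value of the program is at most the cost of any admissible feedback that satisfies the constraints of \eqref{cs} with the same tightenings.
\end{corollary}
\begin{proof}
The claims follow from (ii) and (i). To compute the gains, square the first inequality of \eqref{round}. With $s$ and $\ell$ known, \eqref{cov} and \eqref{round} form a feasible semidefinite program of the type used in \cite{source}. Apply Lemma~\ref{gain} to any of its solutions.
\end{proof}

For fixed $n$, $p$ and number of constraints per step, the size is therefore $N\eps^{-O(1)}$. For fixed $\alpha>0$ it is $N\log^{O(1)}(1/\eps)$.

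\section{Accuracy of the Relaxation}

We show that every linear inequality satisfied by the achievable standard deviations nearly holds on \eqref{sdp}. Such an inequality splits over time by means of the functions $\tr(\Lambda_k\t\Sigma\Lambda_k)^{1/2}$, known as matrix fidelities \cite{bhatia}. We replace them by polynomials, and bound the error at each step by a term of a telescoping sum.

Throughout this section $C$ is an absolute constant, $\|\cdot\|_*$ is the nuclear norm, and $\langle A,B\rangle=\tr(A\t B)$. Put
\begin{equation*}
\beta=\max\{\alpha,\eps^2/8\},\qquad\gamma=\frac{\beta-\alpha}{1-\alpha}\le\frac{\eps^2}{4}.
\end{equation*}
We write $\eta=(n/\beta)^Ce^{-r\sqrt\beta}$, enlarging $C$ finitely many times. For $C_0$ large, \eqref{level} gives $\eta\le\eps/20$.

\subsection{Power series at one time step}

Change coordinates in each $z_k$ so that $\bar\Theta_k=I$. Then $x_k=E_kz_k$ and $x_{k+1}=C_kz_k+D_kw_k$. Since $\bar\Theta$ is an envelope, there are matrices $D_k'$ with
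\begin{equation*}
\bar\Sigma_k=E_kE_k\t,\quad\bar\Sigma_{k+1}=[C_k\ D_k\ D_k'][C_k\ D_k\ D_k']\t.
\end{equation*}
To treat the endpoints like the other steps, add a step $k=-1$ with empty $z_{-1}$, with $D_{-1}=\Sigma_i^{1/2}$, and with $\ell_{-1}$ the identity on constants. Let $x_{N+1}$ and $w_N$ be empty.

Fix $k$ and put $X=\blkdiag(I-\Theta,0,I)$, with blocks matching the columns of $C_k,D_k,D_k'$. Call a constant matrix $P$ \emph{compatible} if, for some $\Lambda$,
\begin{equation*}
P=[E_k\ 0\ 0]\t\Lambda\quad\text{or}\quad P=[C_k\ D_k\ D_k']\t\Lambda.
\end{equation*}
Such a matrix has rank at most $n$, and
\begin{equation}\label{comp}
P\t P=\Lambda\t\bar\Sigma\Lambda,\qquad P\t XP=\Lambda\t(\bar\Sigma-\Sigma)\Lambda.
\end{equation}
Here $(\bar\Sigma,\Sigma)$ is $(\bar\Sigma_k,\Sigma(\Theta))$ in the first case and $(\bar\Sigma_{k+1},\Sigma_k^+(\Theta))$ in the second.

We use the standard operator representation of a positive functional $\ell$. Let $\mathcal H$ be the polynomials of degree at most $r$, with the inner product $\ell(ff')$, modulo null vectors. Define a symmetric operator $\hat X$ on vectors with entries in $\mathcal H$ by $\langle f,\hat Xf'\rangle=\ell(f\t Xf')$. Constant matrices act on these vectors in the usual way. Positivity and \eqref{comp} show that $\hat X$ is well defined and that
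\begin{equation}\label{hat}
0\preceq\hat X\preceq I,\qquad P\t\hat XP\preceq(1-\alpha)P\t P
\end{equation}
for compatible $P$. If $\deg f<r$, then $\hat Xf=Xf$. Hence a product of constant matrices and at most $r$ factors $X$ is represented in $\mathcal H$ by the same product in $\hat X$, applied to the polynomial $1$.

A \emph{word series} is a power series in $\zeta$ whose $j$th coefficient is a linear combination, or a convergent integral, of such products with at most $j$ factors $X$. It can be evaluated at $\hat X$. Define
\begin{align*}
&t(\zeta)=\frac{4\zeta}{(1-\alpha)(1+\zeta)^2},&&\Omega(\zeta)=I-t(\zeta)X,\\
&\zeta_0=\frac{1-\sqrt\beta}{1+\sqrt\beta},&&\rho=e^{-\sqrt\beta/2}.
\end{align*}
Then $t(\zeta_0)=1-\gamma$ and $\zeta_0\le\rho^4$. Let $K=8/(1-\rho)^2=O(1/\beta)$. For $0\le y\le1$, the roots of $(1+\zeta)^2-4\zeta y$ lie on the unit circle. Therefore, for $|\zeta|\le\rho$ and $0\le x\le1-\alpha$,
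\begin{equation}\label{K}
|t(\zeta)|\le K,\qquad|1-t(\zeta)x|^{-1}\le K.
\end{equation}
For a series $F=\sum F_j\zeta^j$, write $\T F=\sum_{j\le r}F_j\zeta_0^j$.

\begin{lemma}\label{trunc}
Let $\ell$ be positive. Let $f,f'$ be vector word series whose values at $\hat X$ are holomorphic, with norms at most $h,h'$, for $|\zeta|\le\rho$. Then
\begin{equation*}
\big|\ell(\T(f\t\Omega f'))-\ell((\T f)\t\Omega(\zeta_0)\T f')\big|\le\eta hh'\ell(1).
\end{equation*}
The same holds with $I$ in place of $\Omega$.
\end{lemma}
\begin{proof}
For $i,j\le r$, Cauchy's estimates at $\hat X$ give
\begin{equation*}
|\ell(f_i\t\Omega_lf_j')|\le2Khh'\ell(1)\rho^{-(i+j+l)}.
\end{equation*}
The difference in question is the sum of these terms, weighted by $\zeta_0^{i+j+l}$, over $i+j+l>r$. The sum of $\rho^{3(i+j+l)}$ over this range is at most $\rho^{2r}(1-\rho)^{-3}$.
\end{proof}

For compatible $P$, put $M=P\t\Omega P$. Taking powers of $M$ on the row space of $P$, define
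\begin{align*}
V(P)&=PM^{-1/2}=\frac2\pi\int_0^\infty P(\tau^2+M)^{-1}d\tau,\\
\Psi(P)&=PM^{-1/4}=\frac{\sqrt2}\pi\int_0^\infty\sqrt\tau\,P(\tau^2+M)^{-1}d\tau,\\
\Gamma(P)&=M^{1/4}=\frac{\sqrt2}\pi\int_0^\infty\sqrt\tau\Big(\frac1\tau-\tau(\tau^2+M)^{-1}\Big)d\tau.
\end{align*}
Since $t(0)=0$, the integrals exhibit these functions as word series. The next lemma is the key estimate. It is in the spirit of the Powers--St{\o}rmer inequality \cite{ps}.

\begin{lemma}\label{pert}
Let $P,P^+$ be compatible and of equal size. Suppose that $P$ vanishes outside a block of rows and columns, and let $P^\circ$ be $P^+$ with all entries outside this block set to zero. If $\|P-P^\circ\|_*\le\lambda$, then
\begin{equation*}
a:=\|P^+\|_*-\|P\|_*+3\lambda\ge0.
\end{equation*}
Moreover, at $\hat X$ and for $|\zeta|\le\rho$, we have $\|V(P)\|\le3nK^2$ and
\begin{equation*}
\|\Psi(P^+)-\Psi(P)\|+\|\Gamma(P^+)-\Gamma(P)\|\le Cn^2K^5\sqrt a.
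\end{equation*}
\end{lemma}
\begin{proof}
Put $Q=(\tau^2+P\t P)^{-1/2}$. Then
\begin{equation*}
(\tau^2+M)^{-1}=Q(I-tQP\t\hat XPQ)^{-1}Q.
\end{equation*}
The matrices $PQ$ and $\tau Q$ are contractions. By \eqref{hat} and \eqref{K}, the middle factor has norm at most $K$. Let
\begin{equation*}
S=\begin{bmatrix}0&-P\\P\t&0\end{bmatrix},\qquad\Omega'=\blkdiag(\Omega,I),
\end{equation*}
and put $R=(\tau+S\Omega')^{-1}$ and $\bar R=(\tau+S)^{-1}$. The second block column of $R$ has the entries $P(\tau^2+M)^{-1}$ and $\tau(\tau^2+M)^{-1}$. Thus $R=\Xi\bar R$, where
\begin{equation*}
\Xi=R(\tau+S)=I+t\begin{bmatrix}P(\tau^2+M)^{-1}P\t\hat X&0\\\tau(\tau^2+M)^{-1}P\t\hat X&0\end{bmatrix}
\end{equation*}
has norm at most $3K^2$. The upper right block of $R=\Xi\bar R$ gives
\begin{equation*}
\|P(\tau^2+M)^{-1}\|\le3K^2\sum_i\frac{\varsigma_i}{\tau^2+\varsigma_i^2},
\end{equation*}
where $\varsigma_i$ are the at most $n$ nonzero singular values of $P$. Integration gives the bound on $V(P)$. These estimates also show that the three integrals converge uniformly in $\zeta$.

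Use the superscript $+$ for the objects built from $P^+$. Transposing the factorization for $-P^+$ gives $(\tau+\Omega'S^+)^{-1}=\bar R^+\Xi'$ with $\|\Xi'\|\le3K^2$. Hence
\begin{equation*}
R-R^+=R(S^+-S)\Omega'R^+=\Xi(\bar R-\bar R^+)\Xi'\Omega'.
\end{equation*}
It remains to prove
\begin{equation}\label{int}
\int_0^\infty\sqrt\tau\,\|\bar R-\bar R^+\|\,d\tau\le Cn^2\sqrt a,
\end{equation}
which involves constant matrices only.

Write the Hermitian matrices $\mathrm iS=\sum_xx\Pi_x$ and $\mathrm iS^+=\sum_yy\Pi_y^+$ in terms of their spectral projections. Each has at most $2n+1$ distinct eigenvalues. Put $c_{xy}=\|\Pi_x\Pi_y^+\|_F$. Then
\begin{equation*}
\|\bar R-\bar R^+\|\le\sum_{x\ne y}\frac{2|x-y|c_{xy}}{(\tau+|x|)(\tau+|y|)},
\end{equation*}
so the integral in \eqref{int} is at most
\begin{equation}\label{sum}
2\pi\sum_{x\ne y}\frac{|x-y|c_{xy}}{\sqrt{|x|+|y|}}.
\end{equation}

For $\theta\ge0$ let $\psi(x)=\sqrt{x^2+\theta^2}-\theta$, with $\psi'(0)=0$ also when $\theta=0$. By convexity, $\mathcal B(x,y)=\psi(y)-\psi(x)-\psi'(x)(y-x)$ is nonnegative. Also
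\begin{align*}
\sum_{x,y}c_{xy}^2\mathcal B(x,y)={}&\tr\psi(\mathrm iS^+)-\tr\psi(\mathrm iS)\\
&-\tr\big(\psi'(\mathrm iS)(\mathrm iS^+-\mathrm iS)\big).
\end{align*}
The ordered singular values of $P^+$ dominate those of $P^\circ$. Those of $P^\circ$ and $P$ differ by at most $\lambda$ in total. Since $\psi$ is $1$-Lipschitz, the first difference is at most $2(\|P^+\|_*-\|P^\circ\|_*+\lambda)$. The contraction $\psi'(\mathrm iS)$ is supported on the coordinates of the given block. We may therefore replace $P^+$ by $P^\circ$ in the last trace, which then has modulus at most $2\lambda$. Using $\|P^\circ\|_*\ge\|P\|_*-\lambda$, we obtain
\begin{equation*}
0\le\sum_{x,y}c_{xy}^2\mathcal B(x,y)\le2a.
\end{equation*}
For a given pair $x\ne y$, choose $\theta=|x|$. If $x>0$, then
\begin{equation*}
\mathcal B(x,y)=\sqrt{x^2+y^2}-\frac{x+y}{\sqrt2}\ge\frac{(x-y)^2}{4(|x|+|y|)}.
\end{equation*}
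The same lower bound holds for $x<0$ by symmetry, and for $x=0$ because $\mathcal B(0,y)=|y|$. So each term of the sum in \eqref{sum} is at most $\sqrt{8a}$, which proves \eqref{int}.
\end{proof}

\subsection{Summation over the horizon}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Discard zero vectors $g_{kj}$, and rescale the others together with $\ell_{kj}$ so that $|g_{kj}|=1$. For a unit vector $g$, let $h_k(g)\le1$ be the minimum of $(g\t\ell_k(\Theta)g)^{1/2}$ and of all $s_{kj}$ with $g_{kj}=g$.

Consider the nonempty affine space of matrices $Z_0,\dots,Z_N$ with
\begin{equation}\label{fac}
E_{k+1}Z_{k+1}=[C_kZ_k\ \ D_k],\qquad k=-1,\dots,N-1.
\end{equation}
These are the closed-loop responses under disturbance feedback \cite{goulart}. It suffices to find a point of this space with
\begin{equation}\label{goal}
|Z_k\t g|\le h_k(g)+\eps\quad\text{for all $k$ and all unit $g$.}
\end{equation}
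Indeed, the matrices $Z_kZ_k\t$ satisfy \eqref{cov}, so Lemma~\ref{gain} and $2\eps+\eps^2\le3\eps$ then give \eqref{round}.

Suppose that \eqref{goal} has no solution. The constraints for coordinate vectors $g$ define a compact set, so a finite family of constraints that includes them has no solution either. By the minimax theorem, there are weights $\lambda_{kg}\ge0$ of total sum one and vectors $|\omega_{kg}|\le1$ such that $\Delta_k=\sum_g\lambda_{kg}g\omega_{kg}\t$ satisfies
\begin{equation*}
\sum_k\langle\Delta_k,Z_k\rangle\ge\sum_{k,g}\lambda_{kg}h_k(g)+\eps
\end{equation*}
on the whole space \eqref{fac}. A linear function that is bounded below on an affine space is constant on it. Hence there are multipliers $\Lambda_k=[\Lambda_k'\ \Lambda_k'']$, partitioned as in \eqref{fac}, with
\begin{align}
&\Delta_k=E_k\t\Lambda_k-C_k\t\Lambda_{k+1}',\label{costate}\\
&\sum_k\langle\Lambda_{k+1}'',D_k\rangle\ge\sum_{k,g}\lambda_{kg}h_k(g)+\eps.\label{viol}
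\end{align}
Here $\Lambda_{-1}$ and $\Lambda_{N+1}$ are empty.

For $k=-1,\dots,N$, define the compatible matrices
\begin{equation*}
P_k=[E_k\ 0\ 0]\t[\Lambda_k\ 0],\qquad P_k^+=[C_k\ D_k\ D_k']\t\Lambda_{k+1}.
\end{equation*}
They have three block rows and two block columns. The matrix $P_k$ vanishes outside the $(1,1)$ block, where it differs from $P_k^+$ by $\Delta_k$. So Lemma~\ref{pert} applies with
\begin{equation*}
a_k=\|P_k^+\|_*-\|P_k\|_*+3\sum_g\lambda_{kg}.
\end{equation*}
By \eqref{comp}, $\|P_k^+\|_*=\|P_{k+1}\|_*$. Since $P_{-1}$ and $P_N^+$ vanish,
\begin{equation}\label{tele}
\sum_{k=-1}^Na_k=3.
\end{equation}

Let $F_k=\tr(P_k\t\Omega P_k)^{1/2}$, and define $F_k^+$ likewise from $P_k^+$. By \eqref{comp}, $\T F_k^+=q\circ\Sigma_k^+$ and $\T F_{k+1}=q\circ\Sigma$ for the same polynomial $q$ of degree at most $r$. Thus \eqref{link} gives
\begin{equation}\label{match}
\ell_k(\T F_k^+)=\ell_{k+1}(\T F_{k+1}).
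\end{equation}

Let $L$ have the identity in its $(2,2)$ block and zeros elsewhere. Put $V=V(P_k)+L$. Then $\Pi=V\t\Omega V$ is a constant orthogonal projection. Its range is spanned by the row space of $P_k$ and the coordinates of the second block column. Set
\begin{equation*}
H=\Psi(P_k^+)-V\Gamma(P_k^+),\qquad H'=(I-\Pi)\Gamma(P_k^+).
\end{equation*}
For small real $\zeta$, and hence as power series, expanding the squares gives
\begin{equation*}
\tfrac12\langle H,\Omega H\rangle+\tfrac12\langle H',H'\rangle=F_k^+-\langle P_k^+,\Omega V\rangle.
\end{equation*}
The matrix $\Omega V(P_k)$ is supported on the $(1,1)$ block, $\Omega L=L$, and $\langle P_k,\Omega V\rangle=F_k$. With \eqref{costate}, and with $g$ and $\omega_{kg}$ padded by zeros, the right side equals
\begin{equation}\label{slack}
F_k^+-F_k+\sum_g\lambda_{kg}\,g\t\Omega V\omega_{kg}-\langle\Lambda_{k+1}'',D_k\rangle.
\end{equation}

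Since $V\Gamma(P_k)=\Psi(P_k)$ and $(I-\Pi)\Gamma(P_k)=0$, we can write
\begin{align*}
H&=\Psi(P_k^+)-\Psi(P_k)-V\big(\Gamma(P_k^+)-\Gamma(P_k)\big),\\
H'&=(I-\Pi)\big(\Gamma(P_k^+)-\Gamma(P_k)\big).
\end{align*}
By Lemma~\ref{pert}, both word series have norm at most $(nK)^C\sqrt{a_k}$ at $\hat X$. Both vanish on vectors orthogonal to the row spaces of $P_k$ and $P_k^+$, so each inner product is a sum of at most $2n$ terms covered by Lemma~\ref{trunc}. As $\ell_k$ is positive, the value of $\ell_k\circ\T$ on \eqref{slack} is at least $-\eta a_k$. Summing over $k$ and using \eqref{tele} and \eqref{match}, we obtain
\begin{equation}\label{almost}
\sum_k\langle\Lambda_{k+1}'',D_k\rangle\le\sum_{k,g}\lambda_{kg}\,\ell_k\big(\T(g\t\Omega V\omega_{kg})\big)+3\eta.
\end{equation}

Fix one term on the right and put $f=\T(V\omega_{kg})$. This polynomial vector is supported on the first block, where $\Omega(\zeta_0)=(1-\gamma)\Theta+\gamma I$. The series $(V\omega_{kg})\t\Omega V\omega_{kg}$ is the constant $\omega_{kg}\t\Pi\omega_{kg}\le1$. By Lemmas~\ref{trunc} and~\ref{pert}, every functional $\ell$ that is positive at step $k$ satisfies
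\begin{equation}\label{unit}
(1-\gamma)\ell(f\t\Theta f)+\gamma\ell(f\t f)\le(1+\eta)\ell(1).
\end{equation}
By the same lemmas, with $f'=(1-\gamma)f$,
\begin{equation*}
\ell_k\big(\T(g\t\Omega V\omega_{kg})\big)\le\ell_k(g\t\Theta f')+\gamma\ell_k(g\t f)+\eta.
\end{equation*}
Cauchy--Schwarz and \eqref{unit} for $\ell_k$ bound the second term by $(1+\eta)\sqrt\gamma$, and the first by $(1+\eta)(g\t\ell_k(\Theta)g)^{1/2}$. If $g=g_{kj}$, then \eqref{margin} and \eqref{unit} for $\ell_{kj}$ also bound the first term by $(1+\eta)s_{kj}$. The total is at most $h_k(g)+\sqrt\gamma+3\eta$.

Now \eqref{viol} and \eqref{almost} give $\eps\le\sqrt\gamma+6\eta\le0.8\,\eps$, a contradiction.
\end{proof}

\section{Examples and Problem Size Analysis}

We first show that the level \eqref{level} cannot be lowered much. Take the scalar system $x_1=x_0+u_0$ with $\Sigma_i=1$, and constrain $u_0$ and $x_1$. Use the envelope in which $(x_0,x_1)$ has covariance $2I$, and let $\alpha\le1/4$. Let $e_r$ be the error of best uniform approximation of $\sqrt y$ on $[2\alpha,1]$ by polynomials of degree $2r+1$. By duality, there are probability measures $\chi,\chi'$ on this interval with equal moments up to that degree and $\int\sqrt y\,d(\chi-\chi')=2e_r$.

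The feedbacks $u_0=(\sqrt y-1)x_0$ are admissible. Average their functionals against $\chi$ at step $0$ and against $\chi'$ at step $1$. This gives a solution of \eqref{sdp} whose two variables $s$ sum to $1-2e_r$. Under any feedback, the two standard deviations sum to at least one. So \eqref{round} requires $\eps\ge2e_r/(2+\sqrt2)$. Bernstein's theorems \cite{devore} give $e_r=\Omega(1/r)$ for $\alpha=0$, and
\begin{equation*}
\limsup_{r\to\infty}e_r^{1/(2r+1)}=\frac{1-\sqrt{2\alpha}}{1+\sqrt{2\alpha}}\qquad\text{for }\alpha>0.
\end{equation*}
Thus the factors $1/\eps$ and $1/\sqrt\alpha$ in \eqref{level} are both needed.

Next we compare with other programs. A \emph{stagewise program of width $d$} consists of constraints $(\xi_k,(s_{kj})_j,\xi_{k+1})\in\mathcal C_k$ for $k=0,\dots,N$, where $\xi_k\in\R^d$ and the $\mathcal C_k$ are arbitrary convex sets. It has \emph{accuracy $\eps$} if two conditions hold. First, $s=\sigma$ is feasible for every admissible feedback. Second, for every feasible $s$, some feedback has $\sigma\le s+\eps\bar\sigma$.

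\begin{theorem}\label{width}
(i) Under the assumptions of Theorem~\ref{main}, there is a stagewise semidefinite program of accuracy $\eps$ and width at most $4^n(r+1)^{2n-2}$. For fixed $n$ and $\alpha>0$, width $O(\log^{2n-2}(1/\eps))$ therefore suffices.

(ii) For every $n\ge3$ there are $\alpha_n,c_n>0$ with the following property. For all small $\eps$ there is an instance with $n$ states, $\max\{n-1,3\}$ inputs, $O(n)$ constraints per step and $N\le2\eps^{-1/4}$ on which, for $\alpha\le\alpha_n$, every stagewise program of accuracy $\eps$ has width at least $c_n\log^{2n-4}(1/\eps)$.
\end{theorem}

\begin{proof}[Proof of (i)]
Section IV uses \eqref{link} only in \eqref{match}. It suffices to impose \eqref{link} on a space that contains the polynomials $q$ occurring there, and to let $\xi_k$ list the matched values on a basis.

Put $Y=I-\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}$ and $P=\bar\Sigma^{1/2}\Lambda$. Let $q_j$ be the Taylor term of degree $j$ in $Y$ of $\tr(P\t(I-Y)P)^{1/2}$. Then $q=\sum_{j\le r}\T(t^j)q_j$. The function is homogeneous of degree $1/2$ in $I-Y$, so Euler's identity gives $\partial_Iq_{j+1}=(j-\frac12)q_j$, where $\partial_I$ differentiates in the direction $I$. Thus $q$ is the image of $q_r$ under a linear map independent of $\Lambda$.

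The identity $2\pi\sqrt x=\int_0^\infty\log(1+x/\tau)\tau^{-1/2}d\tau$ gives
\begin{equation*}
q_r=-\frac1{2\pi r}\int_0^\infty\tr\big((Q_\tau Y)^r\big)\tau^{-1/2}d\tau,
\end{equation*}
where $Q_\tau=P(\tau+P\t P)^{-1}P\t$. If $z$ is a circular complex Gaussian vector with covariance $Q\succeq0$, then $\E e^{\theta z^*Yz}=\det(I-\theta QY)^{-1}$ for small $\theta$. Hence
\begin{equation*}
\sum_{j\ge1}\theta^{j-1}\tr\big((QY)^j\big)=-\E e^{\theta z^*Yz}\,\frac d{d\theta}\det(I-\theta QY).
\end{equation*}
So $q_r$ is a combination of products of an $i\times i$ minor of $Y$ with a coefficient of $(z^*Yz)^{r-i}$, viewed as a polynomial in $z$ and $\bar z$. There are at most $\sum_i\binom ni^2(r+1)^{2n-2}\le4^n(r+1)^{2n-2}$ such products.
\end{proof}

In the rest of the paper, constants may depend on $\nu=n-1$. For a small $c_0>0$, let $\mathcal Z$ be the set of $Z\in\R^{\nu\times2}$ with $\|Z\t Z-I\|\le c_0$, and let $\mathcal S$ be the set of symmetric $\Sigma$ with $\|\Sigma-I_\nu\|\le c_0$. Put $F(Z,\Sigma)=\tr(Z\t\Sigma Z)^{1/2}$.

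\begin{lemma}\label{rank}
Suppose that every $F(Z,\cdot)$ with $Z\in\mathcal Z$ is within uniform distance $\delta$ of a space $\mathcal W$ of bounded functions on $\mathcal S$. Then $\dim\mathcal W\ge c\log^{2\nu-2}(1/\delta)$ for small $\delta$.
\end{lemma}
\begin{proof}
Restrict to $\Sigma=I+Y$, where $Y$ lies in a small fixed cube in the subspace given by $Y_{22}=-Y_{11}$ and $Y_{ij}=0$ for $i,j>2$. This subspace has dimension $2\nu-2$. Complexify $\mathcal W$.

We use the following fact twice. Let $\theta\mapsto f_\theta$ be a bounded holomorphic family of functions on a fixed polydisc, with $\dist(f_\theta,\mathcal W)\le\delta$ on a fixed real neighborhood of zero. Then its Taylor coefficients of order $j$ are within $C^{j+1}\delta^c$ of $\mathcal W$. To see this, apply the two-constants theorem \cite{ransford} in each variable to the plurisubharmonic function $\log\dist(f_\theta,\mathcal W)$, and then use Cauchy's estimates.

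Fix $Q\in\R^{\nu\times2}$ with orthonormal columns. For complex $w=w_1+\mathrm iw_2$, let $[w]=\left[\begin{smallmatrix}1+w_1&w_2\\w_2&1-w_1\end{smallmatrix}\right]$. Write $(Q\t\Sigma Q)^{1/2}=a[z]$, where $a>0$ and the small complex number $z$ depend on $Y$. A real $2\times2$ matrix $A$ with positive determinant has $\|A\|_*^2=(A_{11}+A_{22})^2+(A_{12}-A_{21})^2$. For $Z=Q[w]$ with small $w$, this gives
\begin{equation*}
F(Z,\Sigma)=2a(1+\bar wz)^{1/2}(1+w\bar z)^{1/2}.
\end{equation*}
The coefficient of $\bar w^iw^j$ is $2\binom{1/2}{i}\binom{1/2}{j}az^i\bar z^j$. By the fact, $\dist(az^i\bar z^j,\mathcal W)\le C^{i+j+1}\delta^c$.

The function $(\tr Z\t\Sigma Z)^{1/2}=a\|[z][w]\|_F$ is $a$ times a power series in $z,\bar z$, whose terms of order $j$ have coefficients at most $C^{j+1}$. On a small enough cube, the tail beyond order $j$ is at most $C2^{-j}$. Truncating at a small multiple of $\log(1/\delta)$ shows that this function is within $C\delta^{c'}$ of $\mathcal W$, uniformly in $Q$ and small $w$.

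Every rank-two $P\succeq0$ near $\blkdiag(I_2,0)$ is a positive multiple of such a matrix $ZZ\t$. The first two rows of $P$ are local coordinates on these matrices. It follows that the linear forms $Y\mapsto\tr(PY)/\tr P$ fill a neighborhood of zero in the dual of our subspace. So $\sqrt{1+\langle\theta,Y\rangle}$ is within $C\delta^{c'}$ of $\mathcal W$ for all small real $\theta$. By the fact again, each monomial of degree $j$ in $Y$ is within $C^{j+1}\delta^{c''}$ of $\mathcal W$.

On a fixed cube, the absolute coefficients of a polynomial of degree $j$ sum to at most $C^{j+1}$ times its maximum modulus. The approximants of the monomials of degree at most $c\log(1/\delta)$ are therefore linearly independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}(ii)]
Let $M=\lfloor\eps^{-1/4}\rfloor$ and $\delta=M^{-c_1}$, where $c_1>0$ is small. Choose $\delta$-nets of $\mathcal Z$ and $\mathcal S$ with at most $\delta^{-C}\le M$ points.

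\emph{The instance.} The state is $(y,e)\in\R^\nu\times\R$, with $\Sigma_i=I$ and $e_{k+1}=w_k$. For $k<M$, use $\nu$ inputs and let
\begin{equation*}
y_{k+1}=\sqrt{(k+1)/(k+2)}\;y_k+u_k.
\end{equation*}
Constrain $u_k^i\pm Le_k$, where $L$ is a large constant. Then add one step for each $Z$ in the net. At that step $y_{k+1}=y_k$, and we constrain three inputs $u^1,u^2,u^3$ and both components of $Z\t y-\sum_ib_iu^i$. Here $b_1,b_2,b_3\in\R^2$ are unit vectors at angles of $120^\circ$.

Take the envelope to be a large constant multiple of $I$, in the coordinates $(y_k,e_k,y_{k+1})$ and any unused input for $k<M$, and in the coordinates $z_k$ afterwards. Then all $\bar\sigma_{kj}$ are $O(1)$.

\emph{Admissible feedbacks.} Let $G\in\R^{\nu\times M}$ have independent standard normal entries and columns $G_0,\dots,G_{M-1}$. Call $G$ good if $\|GG\t/M-I\|\le\delta$ and the eigenvalues of $(I+\sum_{l<k}G_lG_l\t)/(k+1)$ lie in $[1/C,C]$ for all $k\le M$. By Chebyshev's inequality and the strong law of large numbers, this has probability at least $1/2$ for a suitable $C$.

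For good $G$ and $\Sigma\in\mathcal S$, use $u_k=\Sigma^{1/2}G_ke_k/\sqrt{k+2}$ for $k<M$. Then $\operatorname{Cov}(y_M)=\Sigma+O(\delta)$. At the step of $Z$, the matrix $A=\operatorname{Cov}(Z\t y)^{1/2}$ is close to $I$, so $A=\sum_i\theta_ib_ib_i\t$ with $\theta_i>0$. Use $u^i=\theta_ib_i\t A^{-1}Z\t y$. Then $Z\t y=\sum_ib_iu^i$, and the standard deviations of the $u^i$ sum to $\tr A=F(Z,\Sigma)+O(\delta)$.

These feedbacks are admissible for a suitable $\alpha_n$. Choose a feasible point of the program for each, and denote its variable $\xi_M$ by $\xi(G,\Sigma)$. Let $\mathcal K$ be the convex hull of these points.

\emph{Factorization through $\xi_M$.} Take two points of $\mathcal K$ with equal $\xi_M$. Joining the first $M$ steps of one to the later steps of the other gives a feasible point. Consider a feedback with $\sigma\le s+\eps\bar\sigma$ for this point, and center all variables.

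The two bounds for $u_k^i\pm Le_k$ have the form $L\pm\vartheta_k^i$ with $|\vartheta_k^i|\le L$. Write $u_k^i=ce_k+u^\perp$ with $u^\perp$ uncorrelated with $e_k$. Then
\begin{equation*}
(L\pm c)^2+\operatorname{Var}u^\perp\le(L\pm\vartheta_k^i+C\eps)^2.
\end{equation*}
Thus $u_k=\vartheta_ke_k+O(\sqrt\eps)$ in mean square norm. Let $S$ have the columns $\vartheta_k\sqrt{(k+2)/(M+1)}$, so that $S$ is affine in $s$. The cross-covariance of $y_M$ with $e=(e_0,\dots,e_{M-1})$ is $S+O(M\sqrt\eps)=S+O(\delta)$. For a contraction $T\in\R^{2\times M}$, correlating $Z\t y_M=\sum_ib_iu^i+O(\eps)$ with $Te$ gives
\begin{equation*}
\langle T,Z\t S\rangle\le s_Z+C\delta,
\end{equation*}
where $s_Z$ is the sum of the three input bounds at the step of $Z$.

For fixed $\xi_M$, the supremum of the left side over $\mathcal K$ is concave in $\xi_M$, and the infimum of the right side is convex. Both are finite on the same convex set, so an affine function $\varphi_{Z,T}$ lies between them \cite[Thm.~31.1]{rock}. Hence
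\begin{equation}\label{sand}
\frac{\langle T,Z\t\Sigma^{1/2}G\rangle}{\sqrt{M+1}}\le\varphi_{Z,T}(\xi(G,\Sigma))\le F(Z,\Sigma)+C\delta.
\end{equation}

\emph{Removing the dependence on $G$.} We use a concentration argument of the kind introduced in \cite{gm}. We may assume $d\le1/\delta$. As a function of $(Z,T)$, the middle term of \eqref{sand} is uniformly bounded and lies in a fixed space of dimension at most $d+1$. Partition these functions into $(C/\delta)^{d+1}$ cells of uniform diameter $\delta$. Color each good $G$ by its list of cells as $\Sigma$ runs over the net. There are at most $\exp(\delta^{-C})$ colors, so the closure of some color class $\mathcal G$ has probability at least $\frac12\exp(-\delta^{-C})$.

For a closed set $\mathcal A$, the Gaussian concentration inequality \cite{ledoux} states that $\P(\mathcal A)\,\P(\dist(G,\mathcal A)\ge h)\le e^{-h^2/4}$. For $c_1$ small, a Gaussian matrix is therefore within Frobenius distance $\delta\sqrt M$ of $\mathcal G$, except with probability $e^{-\delta^2M/8}$.

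For each pair $(Z,\Sigma)$ in the nets, choose an orthogonal $U$ with $Z\t\Sigma^{1/2}U=[(Z\t\Sigma Z)^{1/2}\ \ 0]$. By a union bound, there is a good $G'$ such that every $UG'$ is within $\delta\sqrt M$ of some $G\in\mathcal G$. Let $T=[I_2\ 0]G'/\|G'\|$. For that $G$, the left side of \eqref{sand} is $F(Z,\Sigma)+O(\delta)$. All members of $\mathcal G$ have the same color, so for one fixed $G''\in\mathcal G$ and all pairs in the nets,
\begin{equation*}
\varphi_{Z,T}(\xi(G'',\Sigma))=F(Z,\Sigma)+O(\delta).
\end{equation*}
The function $F$ is Lipschitz. Rounding $Z$ and $\Sigma$ to the nets thus gives a space of dimension at most $d+1$ within $O(\delta)$ of every $F(Z,\cdot)$. Lemma~\ref{rank} yields $d\ge c_n\log^{2n-4}(1/\eps)$.
\end{proof}

\end{document}
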